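# The Optimal Reconstructible Sparsity of Orthogonal Least Squares at Every Compression Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery conditions for orthogonal least squares (OLS) and block OLS (BOLS) based on the mutual incoherence property (MIP) are sufficient conditions. In this paper, we determine what the best measurement matrix can achieve. If $M/N\to\omega\in(0,1)$, the largest $K$ for which some real $M\times N$ matrix lets OLS recover every $K$-sparse signal in $K$ iterations is $(1+o(1))\sqrt{M/(1-\omega)}$. This is twice the largest level that Tropp's condition can certify. The upper bound follows from a necessary MIP condition that holds for every matrix. For the lower bound, we construct real equiangular tight frames whose ratios $M/N$ approach any prescribed number, and then remove their ill-conditioned supports. For BOLS with block length $d$, the optimal total sparsity is $(1+o(1))\sqrt{dM/(1-\omega)}$, provided that no two block subspaces nearly intersect. The same levels are attained in the noisy case.

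## I. Introduction

Compressed sensing (CS) reconstructs a $K$-sparse vector $x\in\mathbb R^N$ from $M<N$ measurements $y=Dx$. Among its greedy methods, orthogonal matching pursuit (OMP) adds the atom most correlated with the residual, whereas OLS adds the atom that reduces the residual most. BOLS applies the latter rule to blocks of $d$ atoms.

Two tools dominate their analysis. The restricted isometry property (RIP) guarantees $K$-step recovery by OLS when the isometry constant is of order $1/\sqrt K$ [6], but it is hard to verify. The MIP only involves the coherence $\mu$. Tropp's condition $K<\frac12(1+1/\mu)$ suffices for OMP [2] and OLS [3], and no better condition depends on $\mu$ alone [4]. A block version for OMP appears in [5].

Lu et al. [1] ask how large the reconstructible sparsity of OLS-type algorithms can be in terms of $M$, $d$ and the compression ratio $\omega=M/N$. Using a Gaussian estimate for the Gram matrix on the support, they obtain a threshold near $\frac23(1+1/\mu)$. Substituting the Welch bound [8] then gives a ceiling of about $\frac23\sqrt{M/(1-\omega)}$.

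This leaves two questions. First, can some matrix do much better than coherence predicts? The impossibility result of Rauhut [7] concerns random matrices, and the counterexamples in [4] are particular bad matrices. Neither limits a well-designed matrix.

Second, is the Welch bound attainable at a given $\omega$? Equality requires an equiangular tight frame (ETF). The infinite real families that we know from the literature, such as those in [9]–[11], have limiting ratios $0$, $1/t$ or $1-1/t$ with $t$ an integer. The constructions in [12], [13] have small isometry constants beyond sparsity $\sqrt M$, but they do not supply the Welch constant at a fixed $\omega$.

This paper answers both questions. Its contributions are the following.

1. We prove that incoherence is necessary. If OLS recovers all $K$-sparse signals in $K$ iterations from a matrix with unit columns, every null vector satisfies $\|z\|_1\ge K\|z\|_\infty$. Consequently, $K\le1+\sqrt{M(N-1)/(N-M)}$.
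2. We construct real ETFs with every limiting compression ratio. From them we obtain matrices of all large sizes that asymptotically meet the Welch bound and are well conditioned on all supports of size $O(1/\mu)$.
3. We determine the optimal reconstructible sparsity of OLS and BOLS, including its leading constant, and show that it is attained under Gaussian noise.

Section II fixes the notation and describes the algorithms. Sections III and IV treat the noiseless and noisy cases. Section V compares the bounds, and Section VI concludes.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $D=[D_1,\dots,D_{N_B}]$ with $D_i\in\mathbb R^{M\times d}$ and $N=dN_B>M$. The corresponding blocks of $x$ are $x_i\in\mathbb R^d$. For a set $S$ of block indices, $P_S$ projects onto the span of $D_S$, and $P_S^\perp=I-P_S$.

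### B. Sparse signal models and coherence

A signal is block $k$-sparse if it has at most $k$ nonzero blocks. For $d=1$ we write $K$ instead of $k$. The selections of BOLS depend only on the spans of the blocks, so we assume throughout that $D_i^TD_i=I$.

The block-coherence is
$$\mu_B=\frac1d\max_{i\ne j}\|D_i^TD_j\|.$$
For $d=1$ it is the coherence $\mu$, which obeys the Welch bound
$$\mu\ge\mu_W(M,N)=\sqrt{\frac{N-M}{M(N-1)}}.$$
A matrix attaining equality is an ETF. The isometry constant $\delta_k$ is the least $\delta$ such that $\big|\|Dx\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all block $k$-sparse $x$.

### C. OLS-type algorithms

BOLS starts from $T=\emptyset$ and repeatedly adds the index $j\notin T$ that minimizes $\|P^\perp_{T\cup\{j\}}y\|$. With $r=P_T^\perp y$, this amounts to maximizing the score
$$\big\|(D_j^TP_T^\perp D_j)^{-1/2}D_j^Tr\big\|.\tag{1}$$
It stops after $k$ iterations or at zero residual, and returns the least squares fit. OLS is the case $d=1$.

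**Definition 1.** A matrix $D$ is *$k$-exact* if, under some rule for ties, BOLS recovers every block $k$-sparse $x$ from $Dx$ within $k$ iterations.

Our positive results hold under every rule for ties.

## III. Exact Recovery Conditions

### A. Necessary conditions for the OLS algorithm

We use a non-strict block form of Tropp's exact recovery condition (ERC).

**Definition 2.** Blocks $V_i$, each with orthonormal columns, satisfy $\mathrm{ERC}(k)$ if any $k+1$ of them are jointly linearly independent and the following holds. Whenever $|S|\le k$, $j\notin S$ and $a$ is a unit vector in the span of $V_j$, the projection $\sum_{i\in S}V_i\beta_i$ of $a$ onto the span of $V_S$ satisfies $\sum_i\|\beta_i\|\le1$.

The first lemma adapts the necessity and reachability arguments of [2], [3] to blocks. The second is the main step of the converse.

**Lemma 1.** *Let $D$ be $k$-exact and $|T|<k$. For $i\notin T$, let $V_i$ be an orthonormal basis of the range of $P_T^\perp D_i$. Then the $V_i$ satisfy $\mathrm{ERC}(k-|T|)$.*

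*Proof:* See Appendix A.

**Lemma 2.** *Let the $V_i$ satisfy $\mathrm{ERC}(k)$ with $k\ge1$. Suppose that a unit vector $a$ in the span of $V_j$ equals $\sum_{i\ne j}V_ic_i$, and put $g_i=V_i^Ta$. Then*
$$k\le\sum_{i\ne j}\frac{\|c_i\|}{1-\|g_i\|}.\tag{2}$$
*If $d=1$, then also $k\le1+\sum_{i\ne j}|c_i|$.*

*Proof:* See Appendix B.

**Theorem 1.** *Let $d=1$ and let $D$ be $K$-exact. Then $\|z\|_1\ge K\|z\|_\infty$ whenever $Dz=0$, and*
$$K\le1+\frac1{\mu_W(M,N)}.\tag{3}$$

*Proof:* If $Dz=0$ and $z_j\ne0$, Lemmas 1 and 2 with $c_i=-z_i/z_j$ give $K|z_j|\le\|z\|_1$.

Let $Q$ be the projector onto $\ker D$. Some diagonal entry $q=Q_{jj}$ is at least $1-M/N$. The vector $z=Qe_j$ has $z_j=\|z\|^2=q$. By the Cauchy–Schwarz inequality,
$$K\le\frac{\|z\|_1}{q}\le1+\sqrt{\frac{(N-1)(1-q)}{q}}\le1+\frac1{\mu_W}.\qquad\blacksquare$$

*Remark 1.* Let $K\ge2$. By linear programming duality, Theorem 1 provides vectors $\psi_j$ with $\langle\psi_j,D_j\rangle=1$ and $|\langle\psi_j,D_i\rangle|\le1/(K-1)$ for $i\ne j$. Cross-coherence conditions of this kind serve as computable sufficient conditions in [15], [16]. Theorem 1 shows that one of them is necessary for OLS.

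### B. Necessary conditions for the BOLS algorithm

For $d\ge2$, the bound involves the separation of the block subspaces.

**Theorem 2.** *Let $D$ be $k$-exact with $d\mu_B\le1-\tau$, where $\tau>0$. Put $\omega=M/N$, and suppose that $\varepsilon=(\tau N_B^{1/6})^{-3/4}<1-\omega$. Then*
$$k\le\sqrt{N_B}\left(\varepsilon+(1+2\varepsilon)\sqrt{\frac{\omega+\varepsilon}{1-\omega-\varepsilon}}\right).\tag{4}$$

*Proof:* See Appendix C.

*Remark 2.* Every $k$-exact matrix has $d\mu_B<1$. For $\varepsilon$ to vanish, we only need the gap $1-d\mu_B$ to be large compared with $N_B^{-1/6}$.

### C. Matrices attaining the bounds

We first attain the Welch bound.

**Theorem 3.** *There is a dense set $\Omega\subset(0,1)$ such that, for every $\omega\in\Omega$, real ETFs of sizes $M_i\times N_i$ exist with*
$$N_i\to\infty,\qquad N_{i+1}/N_i\to1,\qquad M_i/N_i\to\omega.$$
*In particular, every number in $[0,1]$ is a limit of compression ratios of real ETFs of growing size.*

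*Proof:* See Appendix D.

The proof extends the Steiner construction [9], [10], replacing the cliques of a Steiner system by signed graphs from exterior algebra.

Optimal coherence alone does not give optimal recovery. A Steiner ETF has $1+1/\mu$ dependent columns [10], so no algorithm passes Tropp's threshold on it. We remove ill-conditioned supports by attaching a different basis to each column. Orthogonal $m\times m$ matrices $B_a$ are called *mutually unbiased* if all entries of $B_a^TB_b$ equal $\pm m^{-1/2}$ for $a\ne b$.

**Lemma 3.** *Let $t$ be large, and let $m$ be a power of $4$ with $t^{10}\le m\le t^{12}$. There are mutually unbiased $B_1,\dots,B_t$ and a number $L=O(\ln^3t)$ such that every $x=(x_1,\dots,x_t)\in(\mathbb R^m)^t$ satisfies*
$$\sum_{a\ne b}|\langle B_ax_a,B_bx_b\rangle|\le\frac{\|x\|_1^2}{\sqrt m\,\ln t}+\|x\|^2+\frac{2L}{m^{1/4}}\|x\|_1\|x\|.\tag{5}$$

*Proof:* See Appendix E.

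**Theorem 4.** *Let $N\to\infty$ and $M/N\to\omega\in(0,1)$. There are real $M\times N$ matrices with unit columns such that $\mu=(1+o(1))\mu_W(M,N)$, and $\delta_K\to0$ whenever $K=O(\sqrt M)$.*

*Proof:* See Appendix F.

### D. The optimal reconstructible sparsity

**Lemma 4.** *If $\delta_k<1$ and $kd\mu_B<(1-\delta_k)^{3/2}$, then $D$ is $k$-exact.*

*Proof:* See Appendix G.

**Theorem 5.** *Let $N_B\to\infty$ and $M/N\to\omega\in(0,1)$.*

*(i) For $d=1$, the largest $K$ for which a $K$-exact $M\times N$ matrix exists is*
$$(1+o(1))\sqrt{\frac{M}{1-\omega}}.$$

*(ii) Let $d$ be arbitrary, possibly growing, and let $\tau\in(0,\frac12]$ satisfy $\tau N_B^{1/6}\to\infty$. Among $k$-exact matrices with $d\mu_B\le1-\tau$, the largest total sparsity $kd$ is*
$$(1+o(1))\sqrt{\frac{dM}{1-\omega}}.$$

*Proof:* The upper bounds are (3) and (4).

For the lower bounds, take the $\lfloor M/d\rfloor\times N_B$ matrix $A$ of Theorem 4. Form the Kronecker product $A\otimes I_d$, as in [5], [14], and append zero rows. The resulting matrix has
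$$d\mu_B=\mu(A)=(1+o(1))\sqrt{d(1-\omega)/M},$$
and $\delta_k\to0$ for $k=O(\sqrt{N_B})$. Lemma 4 therefore applies up to $k=(1-o(1))/(d\mu_B)$. $\blacksquare$

## IV. Noisy Recovery Conditions

Now let $y=Dx+e$ with $e\sim\mathcal N(0,\sigma^2I_M)$.

**Theorem 6.** *Suppose that $\delta_k<1$ and $\Gamma=(1-\delta_k)^{3/2}-kd\mu_B>0$. Let $x$ have $k$ nonzero blocks, each satisfying*
$$\|x_i\|>\frac{2\sigma}{\Gamma}\left(\sqrt d+2\sqrt{\ln N_B}\right).$$
*Then BOLS selects the true support in $k$ iterations with probability at least $1-1/N_B$.*

*Proof:* See Appendix G.

*Remark 3.* On the matrices of Theorem 5, a fraction $1-\eta$ of the optimal sparsity gives $\Gamma=\eta+o(1)$. For OLS, coefficients larger than $(4+o(1))\eta^{-1}\sigma\sqrt{\ln N}$ then suffice.

## V. Comparisons with Existing Bounds

Table I lists the leading terms of the total sparsity in units of $\sqrt{M/(1-\omega)}$.

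**Table I. Reconstructible sparsity levels**

| Bound | $d=1$ | Block length $d$ |
|---|---|---|
| Conditions of [2], [5] at the least possible coherence | $1/2$ | $\sqrt d/2$ |
| Ceilings computed in [1, Sec. III] | $2/3$ | $2d/3$ |
| Optimum (Theorem 5) | $1$ | $\sqrt d$ |

For OLS, the optimum exceeds the ceiling of [1] by a factor $3/2$. For BOLS, the gain from block structure is $\sqrt d$ rather than $d$.

The factor $2/3$ in [1] relies on its Gaussian estimate and does not hold for all matrices. For example, the $M+1$ vertices of a regular simplex have $\mu=1/M$, and uniqueness fails once $K\ge\frac12(1+1/\mu)$. Our proofs do not use the results of [1].

Bound (3) also applies at small sizes. For the dimensions $128\times256$ simulated in [1], no matrix is $17$-exact.

## VI. Conclusion

We have determined the largest sparsity at which OLS recovers all signals without extra iterations. It is asymptotic to the reciprocal of the Welch bound, which is itself asymptotically attainable at every compression ratio. The block analogue holds for every block length.

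The matrices are obtained by existence arguments and are very large. We have not removed the separation assumption for $d\ge2$. Our converse does not apply to multiple OLS, which can succeed after selecting wrong atoms.

## Appendix A: Proof of Lemma 1

Say that a family of at least $k+1$ blocks has property $(\mathrm P_k)$ if:

- any $k+1$ blocks are jointly independent;
- for each signal with exactly $k$ nonzero blocks, some resolution of ties makes BOLS select its support in $k$ iterations.

A $k$-exact matrix is injective on block $k$-sparse signals. Its kernel is nontrivial, so $N_B>2k$ and any $2k$ blocks are independent. Hence it has $(\mathrm P_k)$.

Suppose that $(\mathrm P_k)$ holds with $k\ge2$, and fix a block $i_0$. Take a signal with exactly $k-1$ other nonzero blocks, and add a very large coefficient in block $i_0$. Since $\|D_i^TD_{i_0}\|<1$ for $i\ne i_0$, BOLS selects $i_0$ first. It then runs as BOLS on the blocks projected away from $D_{i_0}$. These blocks therefore have $(\mathrm P_{k-1})$. By induction on $|T|$, it remains to show that $(\mathrm P_k)$ implies $\mathrm{ERC}(k)$.

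Let $|S|=k$ and $j\notin S$. Correctness of the first selection, together with continuity, gives
$$\|V_j^Ty\|\le\max_{i\in S}\|V_i^Ty\|\qquad\text{for all }y\in\operatorname{span}V_S.$$
Write $P_Sa=\sum_iV_i\beta_i$. Choose $y\in\operatorname{span}V_S$ with $V_i^Ty=\beta_i/\|\beta_i\|$, interpreted as $0$ when $\beta_i=0$. Then $\sum_i\|\beta_i\|=\langle a,y\rangle\le1$.

For smaller sets, let $\phi_s$ be the maximum of $\sum_i\|\beta_i\|$ over all admissible $(S,j,a)$ with $|S|=s$. Suppose that $\phi_{s+1}\le1<\phi_s$ for some $s<k$. Take a maximizer for $\phi_s$ and an index $l\notin S\cup\{j\}$. Let $\beta'$ be the coefficients of $P_{S\cup\{l\}}a$. Projecting this vector onto the span of $V_S$ gives
$$\phi_s\le1-\|\beta_l'\|+\phi_s\|\beta_l'\|.$$
Thus $\|\beta'_l\|=1$ and the other coefficients vanish. The projection of $a$ then has norm one, so $a=V_l\beta_l'$. This contradicts independence. $\blacksquare$

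## Appendix B: Proof of Lemma 2

For $|S|\le k$ with $j\notin S$, put $r_S=P_S^\perp a\ne0$ and write
$$v_S=\frac{r_S}{\|r_S\|^2}=\frac{a}{\|r_S\|^2}-\sum_{i\in S}V_ib_i^S.$$
Define $\psi_i^S=\|b_i^S\|-\langle g_i,b_i^S\rangle\ge0$. The ERC gives $\|r_S\|^2\sum_i\|b_i^S\|\le1$, while
$$\|r_S\|^2\sum_i\langle g_i,b_i^S\rangle=\|P_Sa\|^2=1-\|r_S\|^2.$$
Subtraction yields
$$\sum_{i\in S}\psi_i^S\le1.\tag{6}$$

Next let $S=R\cup\{i\}$ with $i\notin R$, and let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(V_R,a)$. Both $(I-\Pi)v_S$ and $v_R$ lie in this span, are orthogonal to $V_R$, and have inner product $1$ with $a$. They are therefore equal, which gives $v_S=v_R-\Pi V_ib_i^S$. Since $V_i^Tv_S=0$,
$$V_i^Tv_R=Ab_i^S,\qquad\text{where }0\preceq A=V_i^T\Pi V_i\preceq I-g_ig_i^T.$$
It follows that
$$\langle c_i,V_i^Tv_R\rangle\le w_i\psi_i^S\tag{7}$$
with $w_i=\|c_i\|/(1-\|g_i\|)$.

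For $d=1$, (7) also holds with $w_i=|c_i|+c_ig_i$. This is immediate if $c_ib_i^S\le0$. Otherwise, let $s$ be the common sign of $c_i$ and $b_i^S$. Then
$$c_iAb_i^S\le|c_i|(1+sg_i)\cdot|b_i^S|(1-sg_i)=w_i\psi_i^S.$$

With either choice of weights, $\langle a,v_R\rangle=1$ and (7) give, for every $R$ with $|R|<k$ and $j\notin R$,
$$1\le\sum_{i\notin R\cup\{j\}}w_i\,\psi_i^{R\cup\{i\}}.\tag{8}$$

Put $W=\sum_{i\ne j}w_i$. Draw $i_1,\dots,i_k$ independently with probabilities $w_i/W$, and let $S$ be the set of drawn indices. Let $Y_l=\psi^S_{i_l}$ if the index $i_l$ is drawn only once, and $Y_l=0$ otherwise.

By (6), $\sum_lY_l\le1$. Conditioning on the other draws and applying (8) gives $\mathbb EY_l\ge1/W$. Hence $k\le W$, which proves (2). For $d=1$, we have $\sum_ic_ig_i=\|a\|^2=1$, so the second choice of weights gives $W=1+\sum_i|c_i|$. $\blacksquare$

## Appendix C: Proof of Theorem 2

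Put $t=\varepsilon\sqrt{N_B}$. We may assume that $k>t$. For $|S|\le k$, $j\notin S$ and a unit vector $a$ in the span of $D_j$, Lemma 1 gives
$$\|P_Sa\|^2=\sum_i\langle\beta_i,D_i^Ta\rangle\le1-\tau.$$
Therefore,
$$D_j^TP_S^\perp D_j\succeq\tau I.\tag{9}$$

Starting from $T=\emptyset$, add a block whenever doing so decreases $\|P_T^\perp D\|_F^2$ by more than $N/t$. The initial value is $N$, so the process stops with $|T|<t$. Define $V_i$ as in Lemma 1.

Adding a further block $j$ would decrease this quantity by $\sum_i\|V_j^TP_T^\perp D_i\|_F^2$. By (9), it follows that
$$\sum_i\|V_i^TV_j\|_F^2\le\frac{N}{\tau t}\qquad(j\notin T).\tag{10}$$
Applying (9) to $T\cup\{i\}$ also gives $\|V_i^TV_j\|\le\sqrt{1-\tau}\le1-\tau/2$ for $i\ne j$.

The matrix $V$ has $N-|T|d$ columns and rank at most $M-|T|d$. Hence the projector $Q$ onto its kernel has trace at least $N-M$. Choose an orthonormal eigenbasis of each diagonal block $Q_{jj}$, and consider all pairs $(j,u)$ of a block and one of these eigenvectors.

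The eigenvalues lie in $[0,1]$ and have mean at least $1-\omega$. So at least a fraction $\varepsilon$ of the pairs have eigenvalue $q\ge1-\omega-\varepsilon$. By (10), one of these pairs also satisfies
$$\sum_i\|g_i\|^2\le\frac{N_B}{\varepsilon\tau t},\qquad g_i=V_i^TV_ju.$$

The null vector $z=Q(e_j\otimes u)$ has $z_j=qu$ and $\|z\|^2=q$. Thus $V_ju=\sum_{i\ne j}V_ic_i$ with $c_i=-z_i/q$ and $\sum_{i\ne j}\|c_i\|^2=(1-q)/q$.

Apply (2), the bound $1/(1-\|g_i\|)\le1+2\|g_i\|/\tau$, and the Cauchy–Schwarz inequality. This gives
$$k-t\le\sqrt{\frac{1-q}{q}}\,\sqrt{N_B}\left(1+\frac2{\sqrt{\varepsilon\tau^3t}}\right).$$
Since $\varepsilon\tau^3t=\varepsilon^{-2}$, (4) follows. $\blacksquare$

## Appendix D: Proof of Theorem 3

We use three known results.

- If $h-1$ is a prime congruent to $3$ modulo $4$, a Hadamard matrix of order $h$ exists [22].
- Consecutive primes in a fixed reduced residue class have ratio tending to $1$. This follows from the prime number theorem for progressions.
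- For every graph $J$ there is $\eta>0$ with the following property [17]. Let $G$ have $v$ vertices, with $v$ large, and minimum degree at least $(1-\eta)v$. Suppose that $|E(J)|$ divides $|E(G)|$, and that the greatest common divisor of the degrees of $J$ divides every degree of $G$. Then the edges of $G$ can be partitioned into copies of $J$.

*Step 1: Sparse projections.* Define the matrices used by Huang [21], up to the initial term:
$$W^{(1)}=(1),\qquad W^{(w+1)}=\begin{pmatrix}W^{(w)}&I\\I&-W^{(w)}\end{pmatrix}.$$
They are symmetric, have entries $0,\pm1$, and satisfy $(W^{(w)})^2=wI$.

Given positive integer weights $w_1,\dots,w_T$ with sum $s$, let $W_i$ act as $W^{(w_i)}$ on the $i$th factor of $\mathcal V=\bigotimes_i\mathbb R^{2^{w_i-1}}$. Let $E_i$ be exterior multiplication by $e_i$ on $\bigwedge\mathbb R^T$. The $W_i$ commute, while
$$E_iE_j+E_jE_i=0,\qquad E_iE_j^T+E_j^TE_i=\mathbf 1_{\{i=j\}}I.$$
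Hence $\partial=\sum_iE_i\otimes W_i$ satisfies $\partial^2=0$ and $\partial\partial^T+\partial^T\partial=sI$. The restriction of
$$X=\partial\partial^T=\sum_{i,j}E_iE_j^T\otimes W_iW_j$$
to $\bigwedge^r\mathbb R^T\otimes\mathcal V$ thus satisfies $X^2=sX$.

In the standard basis, the diagonal block belonging to an $r$-set $A$ is $(\sum_{i\in A}w_i)I$. Every other block is zero or $\pm W_iW_j$ with $i\ne j$. So all off-diagonal entries are $0$ or $\pm1$. The *graph of $X$* records the nonzero off-diagonal entries. Because $X^2=sX$, a vertex with diagonal entry $x$ has degree $x(s-x)$.

*Step 2: Parameters.* Take a prime $q\ge5$ and a positive integer $r$ not divisible by $q$. Put $T=2r+q$, and let $P$ be the product of the primes $p\le T$ other than $q$. Choose a large $w$ with
$$qw\equiv1\pmod{2r^2P},\qquad rw\equiv2\pmod q.$$
Put $s=Tw-1$, $a=rw$ and $b=s-a$. The numbers $a/s$ obtained in this way are dense in $(0,\frac12)$.

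Step 1 gives two matrices satisfying $X^2=sX$.

- $X_0$ uses $s$ unit weights and exterior degree $a$. Its diagonal entries equal $a$. Its graph $J$ is $ab$-regular on $\binom sa$ vertices.
- $X_1$ uses the $T$ weights $w-1,w,\dots,w$ and exterior degree $r$. A fraction $r/T$ of its vertices, called *special*, have diagonal entry $a-1$. The others have diagonal entry $a$. The number $n_1$ of special vertices is $\binom{T-1}{r-1}$ times a power of $2$.

We have $b-a=qw-1=r^2u$ with $2P\mid u$, and $ab=r^2\kappa$ with $\kappa=w(w+ru)$. No prime $p\le T$ divides $\kappa$. For $p\ne q$ this follows from $p\mid u$ and $p\nmid w$. Modulo $q$, we have $a\equiv2$ and $b\equiv1$.

Fix a large exponent $e$, and impose the following congruences on $h$, where $p$ ranges over primes:
$$\kappa h\equiv u\pmod{p^e}\quad(p\le T),\qquad rh\equiv T\pmod{p^e}\quad(T<p\le s).$$
Put
$$v=abh+a-b=r^2(\kappa h-u).$$
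For $e$ large enough, the congruences give
$$n_1\mid v,\qquad\binom sa\ \Big|\ \frac vr(rh-T).\tag{11}$$

They also give $4\mid h$, and $h\not\equiv1$ modulo any prime $p\le s$:

- If $p\le T$ and $p\ne q$, then $h\equiv0$.
- If $p=q$, then $2h+1\equiv0$, and $q\ne3$.
- If $p>T$, then $r(h-1)\equiv T-r\not\equiv0$.

Hence there are infinitely many admissible $h$ with $h-1$ prime, and their consecutive ratios tend to $1$. Take such an $h$ large, and a Hadamard matrix $H$ of order $h$.

*Step 3: Decomposing the complete graph.* Identify the $v$ vertices with $\mathbb Z_{v/n_1}\times\{1,\dots,n_1\}$. Number the vertices of $X_1$ by $x=1,2,\dots$. Choose a map $\pi$ from them to $\{1,\dots,n_1\}$ that is bijective on the special vertices.

For each $c\in\mathbb Z_{v/n_1}$, embed the graph of $X_1$ by $x\mapsto(c+2^x,\pi(x))$. For large $v$, the differences $2^x-2^{x'}$ with $x\ne x'$ are distinct and nonzero modulo $v/n_1$. So these copies are edge-disjoint. Each vertex lies in boundedly many copies and is special in exactly one.

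Let $G$ consist of the remaining edges of the complete graph. Since
$$v-1=(a-1)(b+1)+(h-1)ab,$$
a vertex lying in $l$ of these copies has degree $(h-l)ab$ in $G$. The values of $l$ sum to $vT/r$, so
$$|E(G)|=\frac{ab}2\cdot\frac vr(rh-T).$$
By (11) and [17], $G$ decomposes into copies of $J$. Every vertex now lies in exactly $h$ copies of the two graphs.

*Step 4: The frame.* Let $Y$ be the direct sum of the matrices $X_0$ and $X_1$ over all copies. Group its coordinates by the underlying vertex, which gives $v$ groups of size $h$. Then $Y^2=sY$.

Each diagonal block of $Y$ is a diagonal matrix with one entry $a-1$ and $h-1$ entries $a$. Each off-diagonal block has exactly one nonzero entry, equal to $\pm1$, because every edge is covered once. Consequently,
$$Q=\frac1{sh}(I_v\otimes H)^T\,Y\,(I_v\otimes H)$$
is an orthogonal projector with all diagonal entries $\alpha=(ah-1)/(sh)$ and all off-diagonal entries $\pm1/(sh)$.

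Thus $Q/\alpha$ is the Gram matrix of $N=vh$ unit vectors in dimension $M=\alpha N$, with coherence $1/(ah-1)$. Since $N-1=(ah-1)(bh+1)$, this equals $\mu_W(M,N)$.

As $h\to\infty$, we have $M/N\to a/s$ and $N\sim abh^2$. The projectors $I-Q$ give ETFs with limiting ratio $1-a/s$, which completes the dense set $\Omega$. $\blacksquare$

## Appendix E: Proof of Lemma 3

Put $\varepsilon=1/\ln t$. When $m$ is a power of $4$, there are $m/2$ mutually unbiased real bases [18]. We select $t$ of them at random.

We first recall a standard fourth-moment bound (cf. [23]). The spaces $\{B_b\Lambda B_b^T:\Lambda\text{ diagonal and traceless}\}$ are mutually orthogonal. The projection of $yy^T$ onto the $b$th space has squared norm $\|B_b^Ty\|_4^4-\|y\|^4/m$. Therefore,
$$\sum_b\|B_b^Ty\|_4^4\le\tfrac32\|y\|^4.\tag{12}$$

For $\|\xi\|_1=1$ and $b\ne a$, call $b$ *$\varepsilon$-linked* to $(a,\xi)$ if some $\xi'$ with $\|\xi'\|_1=1$ satisfies
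$$|\langle B_a\xi,B_b\xi'\rangle|\ge\frac{\varepsilon}{\sqrt m},\qquad\|\xi\|^4\|\xi'\|^2\le\frac{t^3}{m^{3/2}}.$$
In that case, Hölder's inequality and $\|\xi'\|_{4/3}^4\le\|\xi'\|_1^2\|\xi'\|^2$ give
$$\|B_b^TB_a\xi\|_4^4\ge\varepsilon^4t^{-3}m^{-1/2}\|\xi\|^4.$$
By (12), applied with $\varepsilon/2$ in place of $\varepsilon$, at most $24\varepsilon^{-4}t^3\sqrt m$ indices are $(\varepsilon/2)$-linked to a given $(a,\xi)$.

We discretize $\xi$ by Maurey's sampling method [20]. For fixed $a$, stack the matrices $\sqrt mB_b^TB_a$, $b\ne a$, into a sign matrix $\Phi$ with fewer than $m^2/2$ rows. Average $p=\lceil64\varepsilon^{-2}\ln m\rceil$ independent vectors, each equal to $\operatorname{sgn}(\xi_i)e_i$ with probability $|\xi_i|$. By Hoeffding's inequality, some such average $\bar\xi$ has $\|\Phi(\xi-\bar\xi)\|_\infty\le\varepsilon/4$.

The $\ell_1$ sphere is therefore covered by at most $(2m)^p$ closed cells, on each of which $\Phi\xi$ varies by at most $\varepsilon/2$ in the $\ell_\infty$ norm. Represent each nonempty cell by a member of least Euclidean norm. An index that is $\varepsilon$-linked to a member of a cell is $(\varepsilon/2)$-linked to its representative.

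Choose $t$ of the bases uniformly without replacement, and put $L=27(p+1)$. For a fixed $a$ and a fixed representative, the probability that at least $L$ chosen indices are $(\varepsilon/2)$-linked to it is at most
$$\left(48\varepsilon^{-4}t^4/\sqrt m\right)^L\le t^{-L/2}.$$
There are at most $(2m)^{p+1}\le t^{13(p+1)}$ such events. Hence, for some choice of the bases, fewer than $L$ chosen indices are $\varepsilon$-linked to any $(a,\xi)$.

Now fix $x$ and an unordered pair with $x_a,x_b\ne0$. Put $\xi_a=x_a/\|x_a\|_1$, define $\xi_b$ likewise, and label the pair so that $\|\xi_a\|\le\|\xi_b\|$. The quantity $\theta=|\langle B_ax_a,B_bx_b\rangle|$ satisfies
$$\theta\le\|x_a\|\|x_b\|,\qquad\theta\le\|x_a\|_1\|x_b\|_1/\sqrt m.\tag{13}$$
There are three cases.

1. $\theta\le\varepsilon\|x_a\|_1\|x_b\|_1/\sqrt m$. These pairs contribute at most the first term of (5).
2. $\|\xi_a\|\|\xi_b\|\ge t/\sqrt m$. Then (13) gives $\theta\le\|x_a\|\|x_b\|/t$, so these pairs contribute at most $\|x\|^2$.
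3. Otherwise, $b$ is $\varepsilon$-linked to $(a,\xi_a)$. Multiplying the bounds in (13) and using $\|x_a\|\|x_b\|_1\le\|x_a\|_1\|x_b\|$ gives $\theta\le m^{-1/4}\|x_a\|_1\|x_b\|$. Each $a$ has fewer than $L$ such partners, so these pairs contribute at most the last term of (5). $\blacksquare$

## Appendix F: Proof of Theorem 4

Fix $\omega'\in\Omega$ with $\omega'<\omega$. Let $m$ be the power of $4$ in $[N^{11/12},4N^{11/12})$. From the family of Theorem 3 with limiting ratio $\omega'$, take the smallest ETF $[f_1,\dots,f_t]$ with $t\ge N/m$. Then $tm=(1+o(1))N$, and $t^{10}\le m\le t^{12}$ for large $N$. Its coherence is
$$\mu_0\sim\sqrt{\frac{1-\omega'}{\omega't}}.$$

With the bases of Lemma 3, form
$$D=[f_1\otimes B_1,\dots,f_t\otimes B_t].$$
Products of this form appear in [19]. The matrix has unit columns, $(\omega'+o(1))N\le M$ rows, and coherence
$$\mu=\frac{\mu_0}{\sqrt m}\sim\sqrt{\frac{1-\omega'}{\omega'N}}.$$

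The deviation $\big|\|Dx\|^2-\|x\|^2\big|$ is at most $\mu_0$ times the left side of (5). Using $\|x\|_1\le\sqrt K\|x\|$ for $K$-sparse $x$, we obtain
$$\delta_K\le\frac{K\mu}{\ln t}+\mu_0+2L\sqrt{\mu_0}\sqrt{K\mu}.$$
This tends to zero when $K=O(\sqrt M)$, because $L\sqrt{\mu_0}=O(t^{-1/4}\ln^3t)$.

Deleting columns and appending zero rows gives size $M\times N$ without increasing $\mu$ or $\delta_K$. Finally, let $\omega'$ increase to $\omega$ sufficiently slowly as $N\to\infty$. $\blacksquare$

## Appendix G: Proofs of Lemma 4 and Theorem 6

Let $S$ be the support, $\delta=\delta_k$ and $\lambda=\sigma(\sqrt d+2\sqrt{\ln N_B})$. Write $y=D_S\hat x+e'$ with $e'=P_S^\perp e$.

Each $D_j^Te'$ is centered Gaussian with covariance at most $\sigma^2I$. Each $\hat x_i-x_i$ is centered Gaussian with covariance at most $\sigma^2I/(1-\delta)$. By Gaussian concentration and a union bound, with probability at least $1-1/N_B$,
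$$\|D_j^Te'\|\le\lambda\quad(j\notin S),\qquad\|\hat x_i-x_i\|\le\frac{\lambda}{\sqrt{1-\delta}}\quad(i\in S).$$
Since $\Gamma\le\sqrt{1-\delta}$, this event gives $\min_{i\in S}\|\hat x_i\|>\lambda/\Gamma$.

Suppose that $T\subsetneq S$ has been selected. Put $U=S\setminus T$ and $s=P_T^\perp D_S\hat x$, so that the residual is $s+e'$. Since $D_U^TP_T^\perp D_U\succeq(1-\delta)I$,
$$\gamma:=\max_{i\in U}\|D_i^Ts\|\ge(1-\delta)\min_{i\in S}\|\hat x_i\|>\frac{(1-\delta)\lambda}{\Gamma}.$$
Some correct block therefore has score (1) at least $\gamma$.

For $j\notin S$, we have $D_j^Ts=D_j^TD_S(D_S^TD_S)^{-1}D_S^Ts$, whose norm is at most $kd\mu_B\gamma/(1-\delta)$. Moreover, $D_j^TP_T^\perp D_j\succeq(1-\delta)I$. The score of $j$ is thus at most
$$\frac{kd\mu_B\,\gamma}{(1-\delta)^{3/2}}+\frac{\lambda}{\sqrt{1-\delta}}<\gamma.$$
Induction proves Theorem 6. The same argument with $\sigma=0$ and $|S|\le k$ proves Lemma 4. $\blacksquare$
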